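# A second-order Bernstein–von Mises theorem for inference on conditional independence

Claude

*Autonomous unpublished manuscript*

## Summary

To assess whether $Y$ and $X$ are independent given $Z$, Kunihama and Dunson fit one encompassing nonparametric Bayes model and report the posterior of an empirical conditional mutual information. Their theory gives consistency, but no error rate or coverage. We obtain both for an encompassing Dirichlet process. The vector $(Y,X,Z)$ may have categorical coordinates and a fixed number $d\ge1$ of coordinates in the unit interval. Its density must be bounded away from zero and Hölder of order $s>d/4$. A bandwidth is chosen using $s$, and for $s>1$ histogram cells are replaced by a signed combination of boxes.

The posterior probability that the statistic is not positive is then an asymptotically exact $p$-value, and the test attains the minimax separation rate. After a Bayesian bootstrap correction, credible intervals have asymptotically exact coverage uniformly over the class, including at and near conditional independence. They are efficient at every fixed alternative, and near independence their length is optimal up to an arbitrarily slowly growing factor. For $s<d/4$, root-$n$ inference is impossible. Error rates remain accurate when one posterior is used for up to $\exp(n^c)$ such relations, for some $c>0$.

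## 1. Introduction

Many scientific questions ask whether predictors $X$ carry information about a response $Y$ beyond that in covariates $Z$, and if so, how much. Conditional mutual information $\zeta$ addresses both parts, since it vanishes exactly when $Y\perp X\mid Z$. Nonparametric inference on $\zeta$ faces two obstacles. The functional is nonlinear in the density, so estimates are biased. Its influence function also vanishes under conditional independence, so the usual normal approximation fails at the hypothesis of most interest.

The frequentist literature has mostly treated these obstacles separately. For densities with smoothness $s$ in $d$ dimensions, integral functionals such as entropy can be estimated efficiently when $s>d/4$ by adding an explicit second-order correction (Laurent, 1996), and this threshold cannot be lowered (Birgé & Massart, 1995). Weighted nearest-neighbour estimators allow unbounded support but assume $s>d/2$ (Berrett et al., 2019). Null distributions of smoothed dependence measures were derived by Hong & White (2005) and Su & White (2008). Testing conditional independence requires some restriction on the null (Shah & Peters, 2020), and minimax tests for low-dimensional $Z$, under conditions different from ours, are given by Neykov et al. (2021) and Kim et al. (2022). For related importance measures, inference near zero is usually rescued by splitting the sample or widening the interval, which leaves a width of order $n^{-1/2}$ there (Williamson et al., 2023; Verdinelli & Wasserman, 2024). For quadratic estimators, limit theory that includes the second-order term is given by Robins et al. (2016).

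Bayesian theory needs more smoothness. Castillo & Rousseau (2015) prove Bernstein–von Mises theorems for nonlinear functionals of a univariate density with $s>1/2$. They reach $s>1/4$ for a squared norm in white noise, after subtracting an explicit bias. The one-step posterior of Yiu et al. (2025) requires a second-order remainder of size $o(n^{-1/2})$. For entropy this remainder is a Kullback–Leibler divergence, and over Hölder balls the requirement forces $s>d/2$. These limits give no calibration at conditional independence.

Kunihama & Dunson (2016) proposed drawing a density from the posterior of an encompassing model and averaging its log dependence ratio over the observed data. They declare dependence if this average is positive with posterior probability above 0.95, and they report credible intervals for it. One posterior serves all candidate predictors, and no marginal likelihood is needed. They proved that the posterior concentrates at the true value. This does not determine how often an irrelevant predictor is selected, how weak a dependence can be detected, or whether the intervals cover.

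In this article we answer these questions for an encompassing Dirichlet process, assuming a density that is bounded away from zero and has smoothness $s>d/4$. Using the data twice turns out to be an advantage. The upward bias from evaluating a fitted density at the observations cancels the downward bias from posterior noise, with an exponentially small remainder. Moreover, the posterior spread reproduces the second-order sampling fluctuation, which dominates under the null. The rule of Kunihama and Dunson therefore has asymptotic level 0.05, and with a suitable bandwidth it attains the minimax separation rate. Their intervals omit the first-order fluctuation, and a Bayesian bootstrap term restores it.

For $s\le1$ we use their statistic unchanged, with a random histogram. For $s>1$ we modify it by a signed quadrature rule. We know of no earlier posterior inference for an entropy functional over the whole range $s>d/4$. Nor do we know of an interval for $\zeta$, Bayesian or otherwise, with exact asymptotic coverage uniformly through zero and essentially optimal length.

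## 2. Inference on conditional independence

### 2.1. Conditional mutual information

The data $D_n=(W_1,\ldots,W_n)$ are independent draws from $P_0$, with empirical measure $P_n$. Each coordinate of $W$ takes values in $[0,1)$ or in a finite set with at least two elements. Let $Y$, $X$ and $Z$ be disjoint groups of coordinates, where $Z$ may be empty. Together they contain $d\ge1$ continuous coordinates. Let $\xi$ be the product of Lebesgue and counting measures on their sample space.

We write $P_0\in\mathcal P=\mathcal P(s,L)$ if $(Y,X,Z)$ has a $\xi$-density $f_0\ge1/L$ with the following property. For each value of the categorical coordinates, its derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Nothing is assumed about the number or distribution of the other coordinates of $W$. Define

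$$
r_0=\frac{f_0(y,x,z)f_0(z)}{f_0(y,z)f_0(x,z)},\qquad \zeta_0=\int\log r_0\,dP_0,\qquad \ell=\log r_0-\zeta_0,\qquad \sigma_0^2=\int\ell^2\,dP_0 .
$$

The function $\ell$ is the efficient influence function of $\zeta_0$. Since $\zeta_0=\int(\log r_0+r_0^{-1}-1)\,dP_0$ and $\log r_0$ is bounded,

$$
\sigma_0^2\le C\zeta_0 . \tag{1}
$$

Both $\sigma_0$ and $\zeta_0$ vanish exactly when $Y\perp X\mid Z$.

### 2.2. Empirical Bayes estimation under a Dirichlet process

We give the distribution $F$ of $W$ a Dirichlet process prior with finite base measure $\alpha$. The posterior is a Dirichlet process with base measure $\alpha+nP_n$ (Ferguson, 1973). All smoothing takes place in the functional applied to $F$.

Call a finite signed measure $\omega$ on intervals $I=[a,b)\subset[0,1)$ a *rule of order $m$* if the lengths of its intervals are bounded away from zero and

$$
\int 1_I(u)\,\pi(a,b)\,\omega(dI)=\pi(u,u),\qquad 0\le u<1, \tag{2}
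$$

for every symmetric polynomial $\pi$ of degree at most $m$. The unit mass at $[0,1)$ has order zero; we call it the histogram rule.

**Lemma 1.** *Rules of every order exist.*

Appendix 1 gives an explicit construction. Fix any rule if $s\le1$, and a rule of order $m\ge2s-1$ if $s>1$.

Let $1/h$ be an integer. For a continuous coordinate, place one rescaled copy of $\omega$, with unchanged weights, in each interval $[jh,jh+h)$. For a categorical coordinate, put unit mass on each singleton. For a group $S$ of coordinates, the product of these measures is a signed measure $\omega_h^S$ on boxes $B$. We identify $B$ with the event $\{W_S\in B\}$ and write $|B|$ for its size in the coordinates $S$. By (2),

$$
\int1_B(w)\,\omega_h^S(dB)=1,\qquad \int1_B(w)\,|\omega_h^S|(dB)\le C . \tag{3}
$$

For a probability $P$ supported on the observations, define

$$
\log f_h(w_S)=\int1_B(w)\log\frac{F(B)}{|B|}\,\omega_h^S(dB),\qquad 
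\zeta_h(F,P)=\int\log\frac{f_h(y,x,z)f_h(z)}{f_h(y,z)f_h(x,z)}\,dP .
$$

Under the histogram rule, $f_h$ is a draw from the posterior of a Dirichlet random histogram, and $\zeta_h(F,P_n)$ is exactly the statistic of Kunihama & Dunson (2016) for that model. Under other rules the four margins are smoothed separately. Signed weights have previously been used to reduce the bias of entropy estimators by Sricharan et al. (2013) and Berrett et al. (2019). Condition (2) makes the integrated bias the square of the pointwise bias, with no boundary condition on $f_0$.

**Lemma 2.** *Let $P_0\in\mathcal P$, let $S$ be one of the four margins, and put*

$$
e_S(w)=\int1_B(w)\log\frac{P_0(B)}{|B|}\,\omega_h^S(dB)-\log f_0(w_S).
$$

*For all small $h$, $\sup|e_S|\le Ch^s$ and $|\int e_S\,dP_0|\le Ch^{2s}$.*

The bias due to sampling is controlled by the next identity, which underlies the entropy estimator of Grassberger (1988). Here $N$ plays the role of the count in a box, and $G$ that of its unnormalized posterior mass.

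**Lemma 3.** *Let $N$ be Poisson with mean $\lambda$, and given $N$ let $G$ be a sum of $N$ independent standard exponential variables. With $0\log0=0$,*

$$
E\{N\log(G/\lambda)\}=\lambda\int_\lambda^\infty t^{-1}e^{-t}\,dt\in(0,e^{-\lambda}).
$$

The exponential bound is essential. With $k$ cells, a bias of order $1/\lambda$ per cell would exceed the null fluctuation once $k\gg n^{2/3}$, whereas $s$ close to $d/4$ requires $k$ close to $n$.

Let $\hat\zeta=E\{\zeta_h(F,P_n)\mid D_n\}$. To form intervals, let $P_n^*$ be a Bayesian bootstrap draw (Rubin, 1981), conditionally independent of $F$. Put $h'=1/\lceil n^{1/(2s+d)}\rceil$ and

$$
\tilde\zeta=\zeta_h(F,P_n)+\{\zeta_{h'}(F,P_n^*)-\zeta_{h'}(F,P_n)\}. \tag{4}
$$

The use of bootstrap weights follows Yiu et al. (2025). We apply them at the coarser bandwidth $h'$ so that they add negligible variance under the null.

### 2.3. Theoretical support

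Write $k=h^{-d}$, and assume that for some fixed $\epsilon>0$,

$$
n^{2d/(4s+d)}\le k\le n^{1-\epsilon}. \tag{5}
$$

Such a choice is possible exactly when $s>d/4$. The first inequality says that $\beta_n=nh^{2s}/k^{1/2}$ is at most one. Constants depend only on $s$, $L$, $\epsilon$, $\omega$, the total mass of $\alpha$, and the sample space of $(Y,X,Z)$. The main theorem describes the sampling distribution and both posteriors.

**Theorem 1.** *Assume (5). There are $c,C>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $P_0\in\mathcal P$. There are numbers $\tau_n$ and $\delta_n$ with*

$$
ck\le\tau_n^2\le Ck,\qquad |\delta_n|\le Ch^{2s},
$$

*and, on an enlarged probability space, standard normal variables $\eta_1,\eta_2,\eta_3$, with $\eta_2$ and $\eta_3$ each independent of $D_n$, such that for $v_n^2=n\sigma_0^2+\tau_n^2$,*

$$
\begin{aligned}
n(\hat\zeta-\zeta_0-\delta_n)&=v_n(\eta_1+R_1),\\
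n\{\zeta_h(F,P_n)-\hat\zeta\}&=\tau_n(\eta_2+R_2),\\
n(\tilde\zeta-\hat\zeta)&=v_n(\eta_3+R_3),
\end{aligned}
$$

*where $\mathrm{pr}(\max_j|R_j|>n^{-c})\le\exp(-n^c)$. Moreover, $\hat\zeta=\zeta_0+\int\ell\,dP_n+O_p(k^{1/2}/n)$ uniformly over $\mathcal P$.*

The proof is in Appendix 2. For the histogram rule with all coordinates continuous, $\tau_n^2=k/2$. Since $k=o(n)$, the estimator $\hat\zeta$ is efficient, and at a fixed alternative $\tilde\zeta$ satisfies the usual semiparametric Bernstein–von Mises theorem. Under the null $v_n=\tau_n$, so the uncorrected posterior already has the right spread. The theorem also covers every intermediate regime.

Let $\Pi(\cdot\mid D_n)$ denote posterior probability, and put $z_\gamma=\Phi^{-1}(1-\gamma)$.

**Theorem 2.** *Assume (5) and $\beta_n\to0$, and fix $0<\gamma<1$. The following hold uniformly over $\mathcal P$.*

*(i) The rule that declares dependence when $\Pi\{\zeta_h(F,P_n)>0\mid D_n\}>1-\gamma$ does so with probability*

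$$
\Phi(n\zeta_0/\tau_n-z_\gamma)+o(1).
$$

*In particular, this posterior probability is asymptotically uniform on $(0,1)$ when $Y\perp X\mid Z$.*

*(ii) The equal-tailed $1-\gamma$ credible interval for $\tilde\zeta$ covers $\zeta_0$ with probability $1-\gamma+o(1)$. Its length is $\{2z_{\gamma/2}+o_p(1)\}v_n/n$, and*

$$
v_n/n\le C\{(\zeta_0/n)^{1/2}+k^{1/2}/n\}.
$$

*(iii) The corresponding interval for $\zeta_h(F,P_n)$ has coverage $2\Phi(z_{\gamma/2}\tau_n/v_n)-1+o(1)$. This tends to zero at each fixed $P_0$ with $\zeta_0>0$.*

Part (i) is a nonparametric counterpart of the observation of Dempster (1997) and Aitkin (1997) that posterior tail areas of a parametric likelihood ratio can reproduce $p$-values.

Take $k$ to exceed the lower limit in (5) by a factor tending to infinity arbitrarily slowly. Then $k^{1/2}/n$ exceeds

$$
\rho_n=n^{-4s/(4s+d)}
$$

by an arbitrarily slowly growing factor. Hence, for any $a_n\to\infty$, some bandwidth gives limiting level $\gamma$ and power tending to one uniformly over $\zeta_0\ge a_n\rho_n$. The next result, proved by the standard method of Ingster (1987), shows that these rates cannot be improved.

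**Theorem 3.** *Let $s>0$ and $0<\gamma<1/3$, and suppose the uniform density lies strictly between $1/L$ and $L$. There is $c>0$, depending also on $\gamma$, such that the following hold for all $n$.*

*(i) Any test of $Y\perp X\mid Z$ with level $\gamma$ over $\mathcal P$ has power at most $2\gamma$ at some $P_0\in\mathcal P$ with $\zeta_0\ge c\rho_n$.*

*(ii) Suppose an interval has coverage at least $1-\gamma$ over $\mathcal P$, and let $0\le\rho\le c$. At some $P_0\in\mathcal P$ with $\zeta_0\le\rho$, its length is at least $c\{(\rho/n)^{1/2}+\rho_n\}$ with probability at least $1-3\gamma$.*

When $s<d/4$ we have $\rho_n\gg n^{-1/2}$, so no method gives uniformly valid root-$n$ intervals.

### 2.4. Variable selection

The same posterior can be used for a list of $J$ relations. Examples are $Y\perp X_j\mid X_{-j}$ for a fixed number of predictors, $Y\perp X_j\mid Z$ for very many candidate predictors, and all relations among a bounded number of coordinates of $W$. Long lists require accuracy far into the tails.

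**Theorem 4.** *Assume (5). There are $c,C>0$ such that, if $\exp(-n^c)\le t_n\le1/2$ and $\beta_n^2\log(1/t_n)\to0$, the following hold uniformly over $\mathcal P$ for the procedures of Theorem 2 with $\gamma=t_n$.*

*(i) If $\zeta_0=0$, dependence is declared with probability $t_n\{1+o(1)\}$.*

*(ii) If $\zeta_0\ge C\{k\log(1/t_n)\}^{1/2}/n$, dependence is missed with probability at most $t_n\{1+o(1)\}$.*

*(iii) The credible interval for $\tilde\zeta$ misses $\zeta_0$ with probability $t_n\{1+o(1)\}$.*

Suppose every relation in the list satisfies these conditions with common constants. Taking $t_n=\gamma/J$ gives familywise error at most $\gamma+o(1)$ and simultaneous coverage at least $1-\gamma-o(1)$. If instead $Jt_n\to0$, and every nonzero $\zeta_0$ satisfies the bound in (ii), the selected set is exactly correct with probability tending to one. Each relation is assessed at the rate for its own dimension, and $W$ as a whole need not have a density.

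## 3. Discussion

Validity and efficiency require only a lower bound $s>d/4$ on the smoothness. The optimal rate near independence uses the actual value of $s$, and we do not address adaptation to it. The cancellation in Lemma 3 uses the gamma law of posterior box masses, so our theorems say nothing about the Gaussian mixtures fitted by Kunihama & Dunson (2016). They also exclude densities that approach zero.

The results are asymptotic, and we have not studied them numerically. The rule constructed for Lemma 1 extrapolates polynomials and can have large weights. In applications with $s>1$, one should look for a solution of (2) with small variance.

## Appendix 1

### Proof of Lemma 1

The construction resembles the summation-by-parts operators of numerical analysis (Fisher & Carpenter, 2013). Let $H$ be $[0,1/2]$ or $[1/2,1]$. Choose two disjoint sets of $m+1$ points in $[0,1]\setminus H$. For bounded functions $u$ and $v$, let $\hat u$ be the Lagrange interpolant of $u$ on the first set, and $\check v$ that of $v$ on the second. Write $[g]_H$ for the increment of $g$ across $H$. Define a finite signed measure $\Omega_H$ on pairs $(a,b)$ by

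$$
\int v(a)u(b)\,d\Omega_H=\Big(\int_H\hat u'v-\tfrac12[\hat uv]_H\Big)-\Big(\int_H\check v'u-\tfrac12[u\check v]_H\Big)-\tfrac12\int_H(\hat u'\check v-\check v'\hat u).
$$

In each term, $a$ and $b$ lie in two different sets among $H$ and the two sets of nodes. Thus $|a-b|$ is bounded below on the support.

If $u$ is a polynomial of degree at most $m$, then $\hat u=u$, and the last two terms cancel by integration by parts. If $v$ is such a polynomial, the first and last terms cancel. Let $\Omega$ be the sum of the two measures $\Omega_H$. Its boundary terms at $1/2$ cancel in both cases. Hence, for any polynomial $\pi$ of degree at most $m$ and $0\le x<1$,

$$
\begin{aligned}
\int1(a\le x)\pi(a,b)\,d\Omega&=\int_0^x\partial_2\pi(t,t)\,dt+\tfrac12\pi(0,0),\\
\int1(b\le x)\pi(a,b)\,d\Omega&=-\int_0^x\partial_1\pi(t,t)\,dt-\tfrac12\pi(0,0).
\end{aligned}
$$

The difference is $\pi(x,x)$. Also, $1(a\le x)-1(b\le x)=\mathrm{sign}(b-a)1_I(x)$ for $I=[a\wedge b,a\vee b)$. The image of $\mathrm{sign}(b-a)\,\Omega$ under $(a,b)\mapsto I$ therefore satisfies (2) for symmetric $\pi$. ∎

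### Proof of Lemma 2

Fix the categorical coordinates and a grid cube of side $h$, and rescale the cube to the unit cube. Write $\omega$ also for the product rule, and use a subscript $B$ for the Lebesgue average over $B$. The marginal density becomes

$$
g=Q+R,\qquad Q(u)=\sum_{|j|<s}c_jh^{|j|}u^j,\qquad |R|\le Ch^s,
$$

with bounded coefficients and $c_0$ bounded away from zero.

The average of $u^j$ over a box is a polynomial of degree $|j|$ in its endpoints. It is symmetric in each pair of endpoints, and equals $u^j$ when the box collapses to $u$. Expand $\log Q_B$ in powers of $h$ to order $m$, holding the $c_j$ fixed. The coefficient of $h^l$ is a polynomial of degree $l$ with the same symmetry. Applying (2) in each coordinate gives

$$
\int1_B(u)\log Q_B\,\omega(dB)=\log Q(u)+O(h^{m+1}).
$$

The error is $O(h^{2s})$ if $s>1$. It is zero if $s\le1$, since $Q$ is then constant. It follows that

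$$
e_S(u)=\int1_B(u)\frac{R_B}{Q_B}\,\omega(dB)-\frac{R(u)}{Q(u)}+O(h^{2s}),
$$

which proves the first bound. For the second,

$$
\int ge_S\,du=\int Qe_S\,du+O(h^{2s})=\int|B|R_B\,\omega(dB)-\int R\,du+O(h^{2s}).
$$

The two integrals on the right are equal by (3). Multiplying by the volume of the cube and summing completes the proof. ∎

### Proof of Lemma 3

Let $\psi$ be the digamma function, and set $0\psi(0)=0$. Then

$$
E(N\log G)=E\{N\psi(N)\}=\lambda E\psi(N+1).
$$

The derivative of $E\psi(N+1)$ in $\lambda$ is $E(N+1)^{-1}=(1-e^{-\lambda})/\lambda$. Since $E\psi(N+1)-\log\lambda\to0$ as $\lambda\to\infty$, integration gives the result. ∎

## Appendix 2

### Proof of Theorem 1

Write $R=O_*(a)$ if $\|R\|_q\le Cq^Ca$ for all $q\ge1$, where the norm averages over both data and posterior randomness. The constants $c,C>0$ may change between occurrences. Such bounds can be multiplied, integrated against finite measures, and passed through conditional expectations. We use three standard facts.

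(a) By Burkholder's inequality, a sum of martingale differences of sizes $O_*(a_j)$ is $O_*\{(\sum a_j^2)^{1/2}\}$.

(b) By Bernstein's inequality, a centred sum of independent, uniformly bounded variables with total variance $a^2$ is $O_*(a+1)$. The same holds for a centred sum of a bounded function over a Poisson process.

(c) Let $\mathcal W_q$ be the Wasserstein distance. For independent centred $V_j$ and $q>2$,

$$
\mathcal W_q\Big\{\text{law of }\sum V_j,\ N\Big(0,\sum EV_j^2\Big)\Big\}\le Cq^2\Big(\sum E|V_j|^q\Big)^{1/q},
$$

with $C$ absolute (Sakhanenko, 1985; see also Zaitsev, 2013). On the line, the quantile coupling attains $\mathcal W_q$ for all $q$ simultaneously.

Represent the posterior by

$$
F=\frac{\sum_iE_i\delta_{W_i}+\Gamma}{G+|\Gamma|},\qquad G=\sum_iE_i .
$$

Here the $E_i$ are standard exponential, $\Gamma$ is a gamma process with shape measure $\alpha$, and all are independent of each other and of the data. The total mass $|\Gamma|$ is $O_*(1)$. For a box $B$, put

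$$
N_B=nP_n(B),\qquad G_B=\sum_iE_i1_B(W_i),\qquad \lambda_B=nP_0(B).
$$

With $\lambda=n/k\ge n^\epsilon$, we have $\lambda_B\ge c\lambda$.

An event of probability at most $C\exp(-n^c)$ has an indicator that is $O_*(n^{-j})$ for every fixed $j$. It can therefore be ignored for variables that are $O_*(n^C)$. All variables below are of that size, because the logarithm of a gamma variable with shape at least one has exponential tails. In particular, box by box under an integral, we may assume that $N_B,G_B\in[\lambda_B/2,2\lambda_B]$.

*Step 1: decomposition.* On that event, $0\le N_B\log\{1+\Gamma(B)/G_B\}\le4\Gamma(B)$. By (3), the integral of this term against $|\omega_h^S|$ is $O_*(1)$. Again by (3),

$$
n\log\frac{G+|\Gamma|}{n}=G-n+O_*(1)=\int(G_B-\lambda_B)\,\omega_h^S(dB)+O_*(1).
$$

Consequently

$$
\sum_i\log\frac{f_h(W_{i,S})}{f_0(W_{i,S})}=\sum_ie_S(W_i)+\int\Big(N_B\log\frac{G_B}{\lambda_B}-G_B+\lambda_B\Big)\,\omega_h^S(dB)+O_*(1).
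$$

Write the integrand as $u_B+u_B^*$, where

$$
u_B=N_B\psi(N_B)-N_B\log\lambda_B-N_B+\lambda_B
$$

is its conditional mean given $D_n$. Let $U_S$ and $U_S^*$ be the integrals of the two parts. Taylor expansion, with $N\psi(N)=N\log N-1/2+O(1/N)$, gives

$$
u_B=\frac{(N_B-\lambda_B)^2-\lambda_B}{2\lambda_B}+O_*(\lambda^{-1/2}),\qquad 
u_B^*=-\frac{(G_B-N_B)^2-N_B}{2\lambda_B}+O_*(\lambda^{-1/2}). \tag{6}
$$

In particular, both are $O_*(1)$. We use (6) for variances and moment bounds, and Lemma 3 for means.

Give the margins $(Y,X,Z)$ and $Z$ a plus sign and the other two a minus sign, omitting $Z$ if it is empty. Put $\delta_n=\sum_S\pm\int e_S\,dP_0$. By Lemma 2, $|\delta_n|\le Ch^{2s}$, and the centred sums of $e_S$ are $O_*(n^{1/2}h^s)=O_*(k^{1/4})$. With $T=\sum_i\ell(W_i)$, we obtain

$$
n\{\zeta_h(F,P_n)-\zeta_0-\delta_n\}=T+\sum_S\pm(U_S+U_S^*)+O_*(k^{1/4}). \tag{7}
$$

*Step 2: Poisson sample size.* Extend the data to an infinite sequence. Let $T(l)$, $N_B(l)$ and $U_S(l)$ be computed from the first $l$ observations, keeping $\lambda_B$ fixed. Let $M$ be an independent Poisson variable with mean $n$. We may assume that $j=|M-n|\le n/8$. Condition on $M$, and put $a=1+jn^{-1/2}$.

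For $|l-n|\le j$ we have $N_B(l)-\lambda_B=O_*(a\lambda_B^{1/2})$. Adding one observation to a nonempty box increases $u_B$ by

$$
\psi\{N_B(l)+1\}-\log\lambda_B=\frac{N_B(l)-\lambda_B}{\lambda_B}+O_*(a^2/\lambda).
$$

This increment is $O_*(a\lambda^{-1/2})$, and hence so is $U_S(l+1)-U_S(l)$. Multiply the display by $P_0(B)$, integrate and use (3). The conditional mean of $U_S(l+1)-U_S(l)$ given the first $l$ observations is then $(l-n)/n+O_*(a^2/\lambda)$. By (a),

$$
U_S(M)-U_S(n)=O_*(aj^{1/2}\lambda^{-1/2}+j^2/n+a^2j/\lambda).
$$

Unconditionally $j=O_*(n^{1/2})$, so

$$
U_S(M)-U_S(n)=O_*\{k^{1/2}(n^{-1/4}+k^{-1/2}+\lambda^{-1/2})\}=O_*(k^{1/2}n^{-c}). \tag{8}
$$

Similarly, (b) gives

$$
T(M)-T(n)=O_*(n^{1/4}\sigma_0+1). \tag{9}
$$

If $S$ has $d_S$ continuous coordinates, $U_S(M)$ is a sum of $h^{-d_S}$ independent terms, one for each grid cube. Each is $O_*(1)$ and, by Lemma 3, has mean $O(e^{-c\lambda})$. Thus $U_S(M)=O_*(h^{-d_S/2})$. The terms of $U_S^*$ are independent and centred given $D_n$, so $U_S^*$ obeys the same bound.

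Call a margin full if $d_S=d$. By (8), the other margins contribute $O_*(k^{1/2}n^{-c})$ to (7). Let $\bar\omega$ be the signed sum of $\omega_h^S$ over the full margins, and put $U=\int u_B\,\bar\omega(dB)$ and $U^*=\int u_B^*\,\bar\omega(dB)$. Taking conditional expectations in (7) yields

$$
\begin{aligned}
n(\hat\zeta-\zeta_0-\delta_n)&=T+U+O_*(k^{1/2}n^{-c}),\\
n\{\zeta_h(F,P_n)-\hat\zeta\}&=U^*+O_*(k^{1/2}n^{-c}).
\end{aligned} \tag{10}
$$

Since $U=O_*(k^{1/2})$ and $n|\delta_n|\le Ck^{1/2}$, this proves the last assertion of the theorem.

*Step 3: the scale $\tau_n$.* A cell $A$ is a grid cube in the $d$ continuous coordinates, with the categorical coordinates unrestricted. Every box of a full margin lies in one of the $k$ cells. Let $\bar\omega_A$ be the part of $\bar\omega$ in $A$, and define

$$
\tau_A^2=\frac12\iint\frac{P_0(B\cap B')^2}{P_0(B)P_0(B')}\,\bar\omega_A(dB)\,\bar\omega_A(dB'),\qquad \tau_n^2=\sum_A\tau_A^2 .
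$$

Clearly $\tau_A^2\le C$. For a lower bound, note that $2\tau_A^2$ is the squared $L_2(P_0\times P_0)$ norm of

$$
K_A(w,w')=\int\frac{1_B(w)1_B(w')}{P_0(B)}\,\bar\omega_A(dB).
$$

If $X$ has a continuous coordinate, put $\chi_X=1$. Otherwise let $\chi_X$ be a fixed nonzero function of $x$ whose values sum to zero. Define $\chi_Y$ in the same way, and let $\chi=\chi_X\chi_Y$.

For a box of any full margin other than $(Y,X,Z)$, we have $\int_B\chi\,d\xi=0$. On each box of $(Y,X,Z)$, the function $\chi$ is constant. Therefore (3) gives

$$
\iint K_A(w,w')\,\chi(w)\frac{\chi(w')}{f_0(w')}\,dP_0(w)\,dP_0(w')=\int_A\chi^2\,d\xi\ge ch^d .
$$

Both $\chi1_A$ and $\chi1_A/f_0$ have squared norm at most $Ch^d$. The Cauchy–Schwarz inequality gives $\tau_A^2\ge c$, so $ck\le\tau_n^2\le Ck$.

*Step 4: the sampling distribution.* Let $T_A$ and $U_A$ be the centred contributions of cell $A$ to $T(M)$ and $U(M)$. These pairs are independent over cells. By Lemma 3 and $\int\ell\,dP_0=0$,

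$$
T(M)+U(M)=\sum_A(T_A+U_A)+O(ke^{-c\lambda}).
$$

Put $\sigma_A^2=\mathrm{var}(T_A)=n\int_A\ell^2\,dP_0$, so that $\sum_A\sigma_A^2=n\sigma_0^2$. For Poisson counts of boxes in $A$,

$$
\begin{aligned}
\mathrm{cov}\{(N_B-\lambda_B)^2,(N_{B'}-\lambda_{B'})^2\}&=2\lambda_{B\cap B'}^2+\lambda_{B\cap B'},\\
|\mathrm{cov}\{T_A,(N_B-\lambda_B)^2\}|&=\Big|n\int_B\ell\,dP_0\Big|\le\sigma_A\lambda_B^{1/2}.
\end{aligned}
$$

Together with (6), these give

$$
\mathrm{var}(T_A+U_A)=\sigma_A^2+\tau_A^2+O\{(1+\sigma_A)\lambda^{-1/2}\}.
$$

The total variance is therefore $v_n^2\{1+O(\lambda^{-1/2})\}$.

Next we show that no cell dominates. On a cube of side $t\le1$, the function $\ell$ is within $Ct^s$ of a polynomial of bounded degree. Equivalence of norms on such polynomials gives $\sup|\ell|\le C(t^{-d/2}\sigma_0+t^s)$. Take $t=n^{-1/(2s+d)}$. By (5),

$$
\sigma_A^2\le C\lambda\sup\ell^2\le C\,\frac{n^{d/(2s+d)}}{k}\,(n\sigma_0^2+1)\le Cn^{-c}v_n^2 .
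$$

By (b) and (6), $T_A+U_A=O_*(1+\sigma_A)$. For $q\ge4$,

$$
\Big\{\sum_A(1+\sigma_A)^q\Big\}^{1/q}\le\max_A(1+\sigma_A)^{1-2/q}\,(Cv_n^2)^{1/q}\le Cn^{-c}v_n .
$$

Fact (c), with (8) and (9), shows that the law of $(T+U)/v_n$ is within $Cq^Cn^{-c}$ of $N(0,1)$ in $\mathcal W_q$. By (10), the quantile coupling gives $\eta_1$ with $R_1=O_*(n^{-c})$.

*Step 5: the uncorrected posterior.* Return to sample size $n$. Given $D_n$, the cell contributions $U_A^*$ to $U^*$ are independent and centred, and

$$
\mathrm{cov}\{(G_B-N_B)^2,(G_{B'}-N_{B'})^2\mid D_n\}=2N_{B\cap B'}^2+6N_{B\cap B'} .
$$

Since $N_{B\cap B'}=\lambda_{B\cap B'}+O_*(\lambda^{1/2})$, expansion (6) gives $\mathrm{var}(U_A^*\mid D_n)=\tau_A^2+O_*(\lambda^{-1/2})$. Thus

$$
\mathrm{var}(U^*\mid D_n)=\tau_n^2\{1+O_*(n^{-c})\}.
$$

For $q\ge4$ we also have $(\sum_AE|U_A^*|^q)^{1/q}\le Cq^Ck^{1/4}$. Apply (c) conditionally on $D_n$, raise to the power $q$, and take expectations. The conditional quantile coupling produces $\eta_2$ with $U^*/\tau_n-\eta_2=O_*(n^{-c})$. This variable is standard normal given $D_n$, and hence independent of $D_n$. By (10), $R_2=O_*(n^{-c})$.

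*Step 6: the corrected posterior.* Write $P_n^*=\sum_iE_i'\delta_{W_i}/G'$, with fresh exponential weights and $G'=\sum_iE_i'$. For any $g$ with empirical mean $\bar g$,

$$
n\int g\,d(P_n^*-P_n)=\frac n{G'}\sum_i(E_i'-1)\{g(W_i)-\bar g\}. \tag{11}
$$

The left side is at most $2n\max_i|g(W_i)|$ in absolute value, so we may assume $G'\ge n/2$. On that event $n/G'=1+O_*(n^{-1/2})$.

First let $g$ be the integrand of $\zeta_{h'}$ minus $\log r_0$. Conditionally on $W_i$, any box at bandwidth $h'$ containing $W_i$ satisfies $\log\{F(B)/P_0(B)\}=O_*\{(nh'^d)^{-1/2}\}$. Lemma 2 then gives $g(W_i)=O_*(n^{-s/(2s+d)})$. By (a) and (5), expression (11) is

$$
O_*(n^{d/(4s+2d)})=O_*(k^{1/2}n^{-c}).
$$

Next take $g=\ell$, and put $T^*=\sum_i(E_i'-1)\{\ell(W_i)-\bar\ell\}$. Since $\ell$ is bounded, (b) gives

$$
\mathrm{var}(T^*\mid D_n)=\sum_i\{\ell(W_i)-\bar\ell\}^2=n\sigma_0^2+O_*(n^{1/2}\sigma_0+1).
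$$

Hence $T^*=O_*(v_n)$ by (a). From (4), (10) and (11),

$$
n(\tilde\zeta-\hat\zeta)=U^*+T^*+O_*(v_nn^{-c}).
$$

Given $D_n$, the variable $U^*+T^*$ is a sum of $k+n$ independent centred terms, with variance $v_n^2\{1+O_*(n^{-c})\}$. The sum of their unconditional absolute $q$th moments is at most $(Cq^C)^qv_n^2$. The argument of Step 5 gives $\eta_3$ with $R_3=O_*(n^{-c})$.

Finally, if $R=O_*(n^{-c})$, Markov's inequality gives

$$
\mathrm{pr}(|R|>n^{-c/2})\le(Cq^Cn^{-c/2})^q .
$$

Taking $q$ to be a small power of $n$ and then decreasing $c$ proves the stated tail bound. ∎

## Appendix 3

### Proofs of Theorems 2 and 4

Let $c$ be as in Theorem 1, decreased if necessary so that $n^c\le k$, and put $\pi_n=\exp(-n^c/2)$. By Markov's inequality, outside an event of probability $2\pi_n$ we have

$$
|R_1|\le n^{-c},\qquad \mathrm{pr}(|R_2|\vee|R_3|>n^{-c}\mid D_n)\le\pi_n .
$$

For $j=2,3$, the posterior $t$-quantile of $\eta_j+R_j$ then lies between $\Phi^{-1}(t-\pi_n)-n^{-c}$ and $\Phi^{-1}(t+\pi_n)+n^{-c}$. It equals $\Phi^{-1}(t)+O(n^{-c})$ whenever $\min(t,1-t)\ge\exp(-n^{c/2})/2$.

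Put $\theta_n=\beta_n+n^{-c}$, and note that $n|\delta_n|/v_n\le C\beta_n$. Dependence is declared exactly when the posterior $\gamma$-quantile of $\zeta_h(F,P_n)$ is positive. Outside the exceptional event, this occurs when

$$
\eta_1>(\tau_nz_\gamma-n\zeta_0)/v_n+O(\theta_n). \tag{12}
$$

The corrected and uncorrected intervals cover $\zeta_0$ when, respectively,

$$
|\eta_1|\le z_{\gamma/2}+O(\theta_n),\qquad |\eta_1|\le z_{\gamma/2}\tau_n/v_n+O(\theta_n). \tag{13}
$$

The quantile approximation, (13) and (1) prove Theorem 2(ii) and (iii). For (i), put $x=n\zeta_0/\tau_n$. By (1), $v_n^2/\tau_n^2\le1+Cx/\tau_n$. If $x\le\tau_n^{1/2}$, then $v_n/\tau_n\to1$, and (12) gives the stated formula. If $x>\tau_n^{1/2}$, both the formula and the probability of (12) tend to one.

For Theorem 4, use the exponent $c/2$, so that $\pi_n=o(t_n)$. The normal hazard rate at $z$ is at most $1+|z|$, and $z_t\le\{2\log(1/t)\}^{1/2}$. Since $\theta_n^2\log(1/t_n)\to0$, the shifts in (12) and (13) change the relevant tail probabilities by factors $1+o(1)$. This gives (i) and (iii).

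For (ii), we have $v_n\le C\{k^{1/2}+(n\zeta_0)^{1/2}\}$ and $\log(1/t_n)\le k$. The assumed bound on $\zeta_0$, with a large enough constant, implies $n\zeta_0\ge(\tau_n+v_n)z_{t_n}$. By (12), a miss then requires $\eta_1\le-z_{t_n}+O(\theta_n)$. ∎

### Proof of Theorem 3

Let the other coordinates of $W$ be constant, and let $\bar f$ be the uniform density. Choose a smooth nonzero function $\phi_0$ with compact support in $(0,1)$ and integral zero. Put $\phi=\chi\prod_j\phi_0(w_j)$, where $\chi$ is as in Step 3 and the product runs over the continuous coordinates. Then $\phi$ integrates to zero over $x$ alone and over $y$ alone.

Take $h=1/\lceil n^{2/(4s+d)}\rceil$, and let $\phi_A$ be the copy of $\phi$ rescaled to cell $A$. For signs $\varepsilon_A$ and a small fixed $a>0$, the density

$$
f_\varepsilon=\bar f\Big(1+ah^s\sum_A\varepsilon_A\phi_A\Big)
$$

belongs to the class. Its $(Y,Z)$ and $(X,Z)$ margins are uniform. Its conditional mutual information is therefore its Kullback–Leibler divergence from $\bar f$, which is at least $ca^2\rho_n$.

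Mix the laws of $D_n$ over independent uniform signs. Under $\bar f$, the likelihood ratio of the mixture has second moment

$$
E\Big(1+c_1a^2h^{2s+d}\sum_A\varepsilon_A\varepsilon_A'\Big)^n\le\exp(c_1^2a^4n^2h^{4s+d}/2)\le\exp(c_1^2a^4/2),
$$

where $c_1=\int\bar f\phi^2\,d\xi$ and $\varepsilon'$ is an independent copy of $\varepsilon$. For small $a$, the two laws are within $\gamma$ in total variation. This proves (i). It also shows that under $\bar f$, with probability at least $1-3\gamma$, the interval contains both zero and a point of size at least $ca^2\rho_n$.

For the other term in (ii), consider $\bar f(1+\theta\phi)$ with small $\theta\ge0$. Its conditional mutual information $\zeta(\theta)$ satisfies $\zeta(0)=\zeta'(0)=0$ and $c\le\zeta''\le C$. Choose $\theta$ with $\zeta(\theta)=\rho$. For small $a$, the laws of $D_n$ at $\theta$ and $\theta+an^{-1/2}$ are within $\gamma$ in total variation, while the values of $\zeta$ differ by at least $ca(\rho/n)^{1/2}$. Under the first law, the interval contains both values with probability at least $1-3\gamma$. Taking the larger of the two lower bounds proves (ii). ∎
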